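# Minimax-Optimal Exposure-Based Generalization Bounds for Safe Counterfactual Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe counterfactual learning to rank (CLTR) subtracts a risk term from the estimated utility of a ranking policy. Gupta, Oosterhuis and de Rijke proposed the risk $\sqrt{Z d_2(1-\delta)/(\delta N)}$, where $Z$ is the total exposure of a ranking and $d_2$ is an exposure-based divergence from the logging policy. This risk grows polynomially in $1/\delta$. It also ignores the correlation between clicks that a stochastic logging policy creates, and the bound can fail as a result.

We determine the optimal exposure-based risk. It has the form $\sqrt{V\ln(1/\delta)/N}$, where $V$ is an explicit function of the divergence, the position bias, and the number of documents that the logging policy randomizes jointly. For all log-convex position-bias curves, our upper and lower bounds match up to absolute constants at every sample size. When documents are scored independently and the top $K$ are shown, correlation multiplies $Zd_2$ by at most a constant times $1+\alpha_K\sqrt K$, where $\alpha_K$ is the examination probability of the last rank. Existing general-purpose tools give a factor $1+Z$. We also obtain a learning method that, with high probability, does not perform worse than the logging policy.

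## 1 Introduction

Clicks are cheap training data for ranking systems, but they depend on where documents were displayed. CLTR corrects for this position bias with inverse propensity scoring (IPS) [12, 16]. The correction can have high variance, so a policy that looks good on the log may harm users once deployed.

**Limits of the existing bound.** Gupta et al. [9] address this danger with a generalization bound based on how policies distribute exposure over documents. Their bound scales with $\delta^{-1/2}$ and concerns one fixed policy. Moreover, its proof treats the clicks within an interaction as independent after averaging over the displayed ranking. Documents can gain and lose exposure together, and Section 3.3 shows that the bound can then fail. The Cauchy–Schwarz inequality repairs it at the cost of a factor $1+Z$ in the variance, which can be as large as the ranking length.

**An optimal bound.** We ask how much of this cost is necessary. Suppose that the logging policy sorts documents by random scores, which are independent across groups of at most $g$ documents. The case $g=1$ covers all independently scored rankers, and $g=K$ stands for arbitrary policies. Let $\alpha_k$ be the examination probability at rank $k$ and $Z_g=\alpha_1+\dots+\alpha_g$. For log-convex $\alpha$, we show that $Zd_2$ must be replaced by

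$$
V\asymp Z^2+Zd_2\left(1+Z_g+\alpha_K\sqrt{\frac{gK}{\log\big(2+\alpha_K\sqrt{gK}\,d_2/Z\big)}}\right).
$$

The last term is caused by the cutoff at rank $K$, and it is present even if all scores are independent.

**Main contributions.** We prove a generalization bound with risk $\sqrt{2V\ln(1/\delta)/N}$ (Theorem 4.4), based on a new moment inequality for exposure (Theorem 4.2). We prove that no estimator improves on it by more than an absolute constant in the worst case (Theorem 6.2). We also carry the rate over to learned policies (Theorem 5.1).

## 2 Related Work

### 2.1 Counterfactual learning to rank

Joachims et al. [12] introduced IPS for position bias, and Oosterhuis and de Rijke [16] extended it to stochastic top-$K$ logging. Later work reduces variance with control variates [15] and by estimating differences between policies [11, 17]. We use both ideas.

The closest work is the exposure-based bound of Gupta et al. [9]. Its extension to doubly robust estimation [10] keeps the factor $(1-\delta)/\delta$. The version in Gupta's thesis [8] accounts for the sampling of queries but retains the independence step.

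Sorting by independent scores is known in statistics as order sampling, for which Rosén [18] developed asymptotic theory. Inclusions can be positively correlated even under the Plackett–Luce model [1]. For that model, Ben-Hamou et al. [2] use the entropy method to prove concentration in terms of the range of the summands. Priority sampling [5] obtains uncorrelated estimates by weighting with a random threshold in place of the propensities. These results do not bound the error in terms of exposure divergence.

### 2.2 Counterfactual risk minimization for logged bandit feedback

Swaminathan and Joachims [21] introduced counterfactual risk minimization, and Wu and Wang [25] based it on the Rényi divergence. Modified importance weights give a logarithmic dependence on $1/\delta$ [7, 14]. The strongest general guarantees that we know of come from logarithmic smoothing [20] and betting [19], and depend on second moments of the weighted reward.

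Applied to rankings, these results leave open how large that second moment is. Combined with Cauchy–Schwarz, they give a risk of order $\sqrt{(1+Z)Zd_2\ln(1/\delta)/N}$. We treat this as the baseline and do not claim it as new. To our knowledge, our improvement for $g<K$ and the matching lower bounds are new.

## 3 Background

### 3.1 Learning to rank

Queries $q$ are drawn i.i.d., and each has a finite set of at least $K$ candidate documents. A policy $\pi$ displays a random ranking $y=(y_1,\dots,y_K)$. Rank $k$ is examined with a known probability $\alpha_k$, where $1\ge\alpha_1\ge\dots\ge\alpha_K>0$. We write $Z_g=\sum_{k\le g}\alpha_k$ and $Z=Z_K$.

Let $e(d)=\alpha_k$ if $d=y_k$, and $e(d)=0$ if $d$ is not displayed. The exposure of $d$ is $\rho(d)=\mathbb E_{y\sim\pi}[e(d)]$, so $\sum_d\rho(d)=Z$. With unknown relevances $r(d)\in[0,1]$, the utility is

$$U(\pi)=\mathbb E_q\Big[\sum_d\rho(d)r(d)\Big].$$

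We leave the dependence on $q$ implicit.

The curve $\alpha$ is *log-convex* if $\alpha_{k+1}/\alpha_k$ is nondecreasing for $1\le k<K$. Examples are all power laws $k^{-\eta}$ with $\eta\ge0$, geometric curves, and the DCG weights $1/\log_2(1+k)$.

### 3.2 Counterfactual learning to rank

The log consists of $N$ independent interactions $(q_i,y_i,c_i)$ from a policy $\pi_0$ with known exposures $\rho_0$. Given the query and the ranking, the clicks $c(d)$ are independent Bernoulli variables with means $e(d)r(d)$.

We assume that $\rho(d)>0$ implies $\rho_0(d)>0$, and put $w(d)=\rho(d)/\rho_0(d)$, with $0/0=0$. The IPS estimator and the exposure-based divergence of [9] are

$$
\hat U(\pi)=\frac1N\sum_{i=1}^N\sum_d w(d)c_i(d),\qquad
d_2=\frac1Z\,\mathbb E_q\Big[\sum_d\rho_0(d)w(d)^2\Big]\ge1 .
$$

### 3.3 The existing exposure-based bound

The main theorem of [9] states that, with probability $1-\delta$,

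$$U(\pi)\ge\hat U(\pi)-\sqrt{\frac ZN\,\frac{1-\delta}{\delta}\,d_2}.\tag{1}$$

This does not hold for every logging policy. Take one query, $K=20$, and all $\alpha_k$ and $r(d)$ equal to one. Let $\pi_0$ choose uniformly between two disjoint rankings, and let $\pi$ always show the first. Then $d_2=2$, and each interaction contributes $0$ or $40$ with equal probability. Its variance is $400$, whereas $Zd_2=40$.

For $\delta=0.05$, the risk in Eq. 1 equals $\sqrt{1.9}$ standard deviations of $\hat U$. By the central limit theorem, the failure probability tends to about $0.084>\delta$.

## 4 An Optimal Exposure-Based Generalization Bound for CLTR

Section 4.1 introduces our measure of dependence in the logging policy. Section 4.2 uses it to bound the variance, and Section 4.3 derives the generalization bound.

### 4.1 The order of a logging policy

For $1\le g<K$, a logging policy has **order $g$** if the following holds for each query. The candidates are partitioned into groups of at most $g$ documents. Each document receives a random score, and the score vectors of different groups are independent. The $K$ highest-scoring documents are shown in order, with ties broken by a fixed ordering of the documents. By convention, every policy has order $K$.

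The score distributions are arbitrary and may differ between documents. Order 1 therefore includes Plackett–Luce models, Gaussian score perturbation, and Thompson sampling with independent posteriors. Larger orders allow noise to be shared, for instance by the products of one seller.

### 4.2 Bounding variance by exposure divergence

We measure how a weighted sum of exposures changes when one group is deleted. The sum loses the group's own contribution, and it gains from the promotion of the documents below. The first lemma lets us weight these two effects differently.

It is a $\Phi$-Sobolev inequality of the kind developed in [3, 13]. The idea of gaining a logarithm for functions concentrated on rare events comes from Talagrand [22] and Falik and Samorodnitsky [6].

**Lemma 4.1.** *Let $f\ge0$ be a bounded function of independent variables $\xi_1,\dots,\xi_n$. For each $i$, let $f_i\ge0$ be a bounded function of the variables other than $\xi_i$. For every $L\ge1$,*

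$$
\mathbb E f^2\le 2^L(\mathbb Ef)^2+2\sum_i\mathbb E(f-f_i)_+^2+\frac4L\sum_i\mathbb E(f_i-f)_+^2 .
$$

*Proof.* Put $\theta=1/L$, $p=2/(1+\theta)\in[1,2)$, $\Phi(t)=t^{1+\theta}$ and $F=f^p$. Let $\mathbb E_i$ integrate over $\xi_i$ only. The tensorization theorem of Latała and Oleszkiewicz [13] (see also [3]) states that, for $0<\theta\le1$ and $F\ge0$,

$$\mathbb E\Phi(F)-\Phi(\mathbb EF)\le\sum_i\mathbb E\big[\mathbb E_i\Phi(F)-\Phi(\mathbb E_iF)\big].\tag{2}$$

We bound $\Phi(\mathbb E_iF)$ from below by the tangent of $\Phi$ at $f_i^p$. The $i$-th summand is then at most $\mathbb E b_i$, where

$$b_i=f^2+\theta f_i^2-(1+\theta)f_i^{2-p}f^p .$$

If $f_i=0$, then $b_i=f^2$. Otherwise $b_i=f_i^2\beta(f/f_i)$, with $\beta(s)=s^2+\theta-(1+\theta)s^p$. Since $s^p\ge1+p(s-1)$, we have $\beta(s)\le(s-1)^2$. For $0<s\le1$, concavity of $s^{p-1}$ also gives

$$-\beta'(s)=2(s^{p-1}-s)\le2(2-p)(1-s).$$

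As $\beta(1)=0$ and $2-p\le2\theta$, it follows that $\beta(s)\le2\theta(1-s)^2$ on $[0,1]$. In all cases,

$$b_i\le(f-f_i)_+^2+2\theta(f_i-f)_+^2 .$$

On the left of Eq. 2, $\mathbb E\Phi(F)=\mathbb Ef^2$, and Hölder's inequality gives $\Phi(\mathbb EF)\le(\mathbb Ef)^{2\theta}(\mathbb Ef^2)^{1-\theta}$. So either $\mathbb Ef^2\le2^L(\mathbb Ef)^2$, or the left side of Eq. 2 is at least $\mathbb Ef^2/2$. Both alternatives imply the claim. ∎

The lemma cannot be applied to the exposures directly. A deletion promotes documents from beyond rank $K$, and their weights are not controlled by $d_2$. We therefore apply it to a curve that falls to zero gradually before the cutoff, and bound the remainder separately.

**Theorem 4.2.** *Let $\alpha$ be log-convex and let $\pi_0$ have order $g$. Fix a query and numbers $a(d)\ge0$, and put $m_j=\sum_d\rho_0(d)a(d)^j$ for $j=1,2$. For every $L\ge1$,*

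$$
\mathbb E_{y\sim\pi_0}\Big(\sum_{k=1}^K\alpha_k a(y_k)\Big)^2\le2^{L+1}m_1^2+\Big(24Z_g+12\alpha_K\sqrt{gK/L}\Big)m_2 .
$$

*Proof.* Write $x_k=a(y_k)$, $A=\sum_k\alpha_kx_k$ and $\sigma=\sum_k\alpha_kx_k^2$. Then $\mathbb EA=m_1$ and $\mathbb E\sigma=m_2$. For every curve and policy, Cauchy–Schwarz gives

$$\mathbb EA^2\le Zm_2.\tag{3}$$

This settles $g=K$, so assume $g<K$.

*Step 1: a tapered curve.* Put $t=\sqrt{gK/L}$, $h=g+\lceil6t\rceil$ and $\bar\alpha_k=\alpha_{\min(k,K)}$. Define

$$
\gamma_k=(\bar\alpha_{k+2g}-\alpha_K)+\alpha_K\min\Big\{1,\frac{(K-g+1-k)_+}{h}\Big\},\qquad f=\sum_{k=1}^K\gamma_kx_k .
$$

The sequence $\gamma$ is nonincreasing, satisfies $0\le\gamma_k\le\alpha_k$, and vanishes for $k>K-g$. Treating its two parts separately,

$$
R:=\sum_{k=1}^K(\alpha_k-\gamma_k)\le(2Z_g-2g\alpha_K)+\alpha_K\Big(g+\frac h2\Big)\le2Z_g+3\alpha_Kt .
$$

By Cauchy–Schwarz, $(A-f)^2\le R\sigma$.

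*Step 2: deleting a group.* Let $f_G$ be the value of $f$ after group $G$ is removed from the candidates. It does not depend on the scores of $G$. Let $n_G(k)\le g$ count the members of $G$ above rank $k$. A document beyond rank $K$ stays beyond rank $K-g$ after the deletion, so

$$
f-f_G=\sum_{k\le K:\,y_k\in G}\gamma_kx_k-\sum_{k\le K:\,y_k\notin G}(\gamma_{k-n_G(k)}-\gamma_k)x_k .\tag{4}
$$

Both sums are nonnegative. The square of the first is at most $Z_g\sum_{k:\,y_k\in G}\alpha_kx_k^2$, and hence

$$\sum_G(f-f_G)_+^2\le Z_g\sigma .$$

For the second sum, let $\Delta_k=\bar\alpha_k-\bar\alpha_{k+1}$, which is nonincreasing by log-convexity. For $\max(1,k-g)\le j<k$, we have

$$\gamma_j-\gamma_{j+1}\le s_k:=\Delta_{k+g}+\frac{\alpha_K}{h}\mathbf 1[k>K-g-h].$$

The second sum in Eq. 4 is thus at most $\sum_kn_G(k)s_kx_k$. Moreover, $\sum_Gn_G(k)^2\le g\sum_Gn_G(k)\le gk$. Cauchy–Schwarz now gives

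$$\sum_G(f_G-f)_+^2\le I\sigma,\qquad I:=g\sum_{k=1}^K\frac{k\,s_k^2}{\alpha_k}.$$

*Step 3: bounding $I$.* For $g<i<K$, log-convexity implies

$$\frac{\Delta_i}{\alpha_i}\le\ln\frac{\alpha_i}{\alpha_{i+1}}\le\frac{\ln(\alpha_g/\alpha_i)}{i-g}.$$

Substituting $i=k+g$ and using $\alpha_k\ge\alpha_i$,

$$
\sum_k\frac{k\,\Delta_{k+g}^2}{\alpha_k}\le\sum_{g<i<K}\Delta_i\ln\frac{\alpha_g}{\alpha_i}\le\int_0^{\alpha_g}\ln\frac{\alpha_g}{u}\,du=\alpha_g .
$$

The indicator in $s_k$ is nonzero for at most $g+h\le2h$ ranks. Therefore

$$I\le2g\alpha_g+\frac{4gK\alpha_K}{h},\qquad\text{and so}\qquad\frac IL\le2Z_g+\frac23\alpha_Kt .$$

*Step 4: combining the bounds.* Apply Lemma 4.1 with one variable per group, and use $\mathbb Ef\le m_1$:

$$
\mathbb EA^2\le2\mathbb Ef^2+2Rm_2\le2^{L+1}m_1^2+\Big(4Z_g+\frac{8I}{L}+2R\Big)m_2 .
$$

The last coefficient is at most $24Z_g+12\alpha_Kt$. ∎

We apply this result to IPS with the constant relevance prediction $1/2$ as a control variate [15]. For one interaction, define

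$$Y=\sum_dw(d)\big(c(d)-\tfrac12e(d)\big),\qquad\text{so that}\qquad\mathbb EY=U(\pi)-Z/2 .$$

Let $\bar d$ be a finite upper bound on $d_2$, for instance $d_2$ itself. Define

$$
x=\frac{\alpha_K\sqrt{gK}\,\bar d}{Z},\qquad L=1+\tfrac12\log_2(1+x),\qquad T=\alpha_K\sqrt{\frac{gK}{L}},\tag{5}
$$

$$
V_g=Z^2+(1+6Z_g+4T)\,Z\bar d,\qquad V_{\rm all}=(1+Z/4)\,Z\bar d .\tag{6}
$$

**Theorem 4.3.** *For every curve and logging policy, $\mathbb EY^2\le V_{\rm all}$. If $\alpha$ is log-convex and $\pi_0$ has order $g$, then also $\mathbb EY^2\le V_g$.*

*Proof.* Let $W=\sum_k\alpha_kw(y_k)$. Given $(q,y)$, the clicks are independent. The conditional variance of $Y$ is therefore at most $\sum_dw(d)^2e(d)$, and its conditional mean is at most $W/2$ in absolute value. Hence

$$\mathbb EY^2\le Zd_2+\tfrac14\mathbb EW^2.$$

Eq. 3 gives the first claim. For the second, apply Theorem 4.2 with $a=w$, for which $m_1=Z$ and $\mathbb E_qm_2=Zd_2$:

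$$\mathbb EY^2\le2^{L-1}Z^2+(1+6Z_g+3T)Z\bar d .$$

Finally,

$$2^{L-1}=\sqrt{1+x}=1+\frac{x}{1+2^{L-1}}\le1+\frac{x}{\sqrt L},$$

and $Z^2x/\sqrt L=TZ\bar d$. ∎

### 4.3 Bounding performance by exposure divergence

A second-moment bound gives only polynomial tails for a sample mean [4, 14]. We therefore use Catoni's influence function [4], $\psi(u)=\operatorname{sign}(u)\ln(1+|u|+u^2/2)$, and estimate

$$
\tilde U(\pi)=\frac Z2+\frac1{\lambda N}\sum_{i=1}^N\psi(\lambda Y_i),\qquad\lambda=\sqrt{\frac{2\ln(1/\delta)}{NV}} .
$$

**Theorem 4.4 (main theorem).** *If $\alpha$ is log-convex and $\pi_0$ has order $g$, let $V=\min\{V_g,V_{\rm all}\}$. For any other curve, let $V=V_{\rm all}$. For every fixed $\pi$, $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$U(\pi)\ge\tilde U(\pi)-\sqrt{\frac{2V\ln(1/\delta)}{N}} .\tag{7}$$

*Likewise, $U(\pi)\le\tilde U(\pi)+\sqrt{2V\ln(1/\delta)/N}$ with probability at least $1-\delta$.*

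*Proof.* Since $(1+u+u^2/2)(1-u+u^2/2)\ge1$, we have $e^{\pm\psi(u)}\le1\pm u+u^2/2$ for all real $u$. Theorem 4.3 then gives

$$\mathbb Ee^{\pm\psi(\lambda Y)}\le\exp\big(\pm\lambda\,\mathbb EY+\lambda^2V/2\big).$$

By independence, $\mathbb E\exp(\pm\lambda N(\tilde U-U))\le\exp(N\lambda^2V/2)$. By Markov's inequality, each of $\pm(\tilde U-U)$ exceeds $\lambda V/2+\ln(1/\delta)/(\lambda N)$ with probability at most $\delta$. For our $\lambda$, this threshold equals the stated risk. ∎

**Sources of risk.** The terms of $V_g$ have distinct causes. The term $Z^2$ covers variation between queries, and $Z\bar d$ covers the variance of individual clicks. The factor $Z_g$ accounts for a group reaching the top ranks together. The factor $T$ accounts for documents crossing the cutoff together, because unusually few competitors were ranked above them.

**Illustrative comparison.** The table gives the order of the factor that multiplies $Zd_2$ as $K$ grows.

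| Position bias $\alpha_k$ | Baseline (Section 2.2) | Theorem 4.4 with $g=1$ |
|---|---|---|
| $1/k$ | $\log K$ | $1$ |
| $1/\sqrt k$ | $\sqrt K$ | $1$ |
| $1/\log_2(1+k)$ | $K/\log K$ | $1+\sqrt{K/L}\,/\log K$ |
| $1$ | $K$ | $1+\sqrt{K/L}$ |

We have not optimized the constants, and $V_{\rm all}$ is the smaller value for short or steeply discounted lists. The experiments of [9] are such a case, with $K=5$ and $\alpha_k=k^{-2}$, so that $V_{\rm all}<1.37Zd_2$. At their setting $\delta=10^{-5}$, the risk in Eq. 7 is more than 50 times smaller than that in Eq. 1.

## 5 A Counterfactual Risk Minimization Method with a Uniform Guarantee

A learned policy depends on the log, so its safety requires a bound that holds for many policies at once. We combine Theorem 4.2 with PAC-Bayesian logarithmic smoothing [20], applied to the gain over the logging policy as in [17]. The resulting method needs neither $g$ nor $d_2$ as input.

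Let $\tau_0$ be a prior, chosen before seeing the log, on a measurable family of policies that satisfy the support assumption and have finite $d_2$. A distribution $\tau$ on this family is deployed by sampling a policy for each query. Define

$$X_\pi=\sum_d(w(d)-1)c(d),\qquad\Gamma(\pi)=\mathbb EX_\pi=U(\pi)-U(\pi_0),\qquad S(\pi)=\mathbb EX_\pi^2 .$$

We write $U(\tau)$, $\Gamma(\tau)$ and $S(\tau)$ for averages over $\pi\sim\tau$.

For $N\ge2$, let $J=\lceil\log_2N\rceil$, let $\lambda_j=2^{-j}/K$ for $1\le j\le J$, and let $C(\tau)=\mathrm{KL}(\tau\Vert\tau_0)+\ln(2J/\delta)$. The method maximizes

$$
\mathrm{LB}_j(\tau)=\frac1{\lambda_jN}\Big(\mathbb E_{\pi\sim\tau}\sum_{i=1}^N\ln(1+\lambda_jX_{\pi,i})-C(\tau)\Big)
$$

over $j$ and $\tau$. For each $j$, the maximizer has density proportional to $\prod_i(1+\lambda_jX_{\pi,i})$ with respect to $\tau_0$. The output $\hat\pi$ is the overall maximizer if the maximum is positive, and $\pi_0$ otherwise.

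**Theorem 5.1.** *With probability at least $1-\delta$, we have $U(\hat\pi)\ge U(\pi_0)$ and, simultaneously for all $\tau$ with finite $C(\tau)$ and $S(\tau)$,*

$$U(\hat\pi)\ge U(\tau)-5\sqrt{\frac{S(\tau)C(\tau)}N}-\frac{4K\,C(\tau)}N .$$

*Moreover, $S(\pi)\le(1+Z)Z(d_2-1)$. If $\alpha$ is log-convex and $\pi_0$ has order $g$, then also $S(\pi)\le16V_g$, evaluated at $\bar d=d_2$.*

*Proof.* As $X_\pi\ge-K$, we have $\lambda_jX_\pi\ge-1/2$. On this range $1/(1+u)\le1-u+2u^2$, so

$$
\mathbb E[1+\lambda_jX_\pi]\le e^{\lambda_j\Gamma(\pi)},\qquad
\mathbb E\big[(1+\lambda_jX_\pi)^{-1}\big]\le e^{-\lambda_j\Gamma(\pi)+2\lambda_j^2S(\pi)} .
$$

We use the standard consequence of Markov's inequality and the Donsker–Varadhan formula. If $\mathbb Ee^{F(\pi)}\le1$ for every $\pi$, then with probability at least $1-\delta'$, every $\tau$ satisfies $\mathbb E_\tau F\le\mathrm{KL}(\tau\Vert\tau_0)+\ln(1/\delta')$.

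Apply this to the $N$-fold products of both inequalities, for each $j$, with $\delta'=\delta/(2J)$. With probability at least $1-\delta$, for all $j$ and $\tau$,

$$\Gamma(\tau)\ge\mathrm{LB}_j(\tau)\ge\Gamma(\tau)-2\lambda_jS(\tau)-\frac{2C(\tau)}{\lambda_jN}.$$

The left inequality gives $\Gamma(\hat\pi)\ge\max\{0,\mathrm{LB}_j(\tau)\}$ for all $j$ and $\tau$, which proves safety. Now fix $\tau$ and let $\lambda^*=\sqrt{C/(NS)}$, with $\lambda^*=\infty$ if $S=0$.

- If $\lambda^*\ge\lambda_1$, the loss at $j=1$ is at most $2\sqrt{SC/N}+4KC/N$.
- If $\lambda_J\le\lambda^*<\lambda_1$, some $\lambda_j$ is within a factor $\sqrt2$ of $\lambda^*$. Its loss is at most $3\sqrt2\sqrt{SC/N}$.
- If $\lambda^*<\lambda_J\le1/(NK)$, then $5\sqrt{SC/N}\ge5KC\ge Z$, and the claim is trivial.

To bound $S(\pi)$, put $a=|w-1|$. Then $m_1\le2Z$ and $\mathbb E_qm_2=Z(d_2-1)$. Conditional independence of the clicks gives

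$$S(\pi)\le\mathbb E_qm_2+\mathbb E\Big(\sum_k\alpha_ka(y_k)\Big)^2 .$$

Eq. 3 yields the first bound. Theorem 4.2 and $2^{L-1}Z^2\le Z^2+TZd_2$ yield

$$S(\pi)\le16Z^2+(1+24Z_g+28T)Zd_2\le16V_g .\qquad∎$$

## 6 Lower Bounds and Discussion

### 6.1 Comparison with arbitrary estimators

A *block design* consists of a query, a logging policy, and a set $B$ of at least $K$ documents with equal positive logging exposure. The target policy displays a uniformly random ranking from $B$. If $\mu=\sum_{d\in B}\rho_0(d)$, then $d_2=Z/\mu$. Let $p$ be the probability that some document of $B$ is examined in a logged interaction.

The next lemma uses queries that rarely repeat, as in the bandit lower bound of Wang et al. [24]. The estimator may know the query distribution and both policies, and it may observe the scores.

**Lemma 6.1.** *Fix a block design, $N\ge1$ and $0<\delta<1/16$. Let*

$$\eta=\tfrac14\min\Big\{1,\sqrt{\frac{\ln(1/\delta)}{2pN}}\Big\},\qquad0<b<Z\eta .$$

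*Draw queries uniformly from $M$ copies of the design. If $M$ is large enough, then for every estimator $\check U$ there are relevances with $P(|\check U-U(\pi)|>b)>\delta$.*

*Proof.* Consider two priors on the relevances. Under each, every query receives an independent Bernoulli label, with mean $1/2+\eta$ or $1/2-\eta$ respectively. Documents in $B$ have relevance equal to the label, and all others have relevance zero. As $M\to\infty$, $U(\pi)$ converges in probability to $Z(1/2\pm\eta)$.

A query repeats with probability at most $N^2/M$. Up to this total variation distance, we may therefore draw a new label at each interaction. Scores and examinations are independent of the label, and the clicks reveal it only when a document of $B$ is examined. The KL divergence between the two resulting log distributions is at most

$$Np\cdot2\eta\ln\frac{1+2\eta}{1-2\eta}\le16Np\eta^2\le\tfrac12\ln(1/\delta).$$

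The Bretagnolle–Huber inequality [23] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Here that is at least $\frac12\sqrt\delta>2\delta$.

Suppose that $P(|\check U-U|>b)\le\delta$ for all relevances. Comparing $\check U$ with $Z/2$ then gives a test whose errors sum to at most $2\delta+o(1)$ as $M\to\infty$, uniformly in $\check U$. This is a contradiction for large $M$. ∎

**Theorem 6.2.** *Fix any curve $\alpha$, $1\le g\le K$, $\bar d\ge1$, $N\ge1$ and $0<\delta<1/16$. There exist a query distribution, a logging policy of order $g$, and a target policy with $d_2\le\bar d$, such that every estimator $\check U$ satisfies, for some relevances,*

$$
P\left(|\check U-U(\pi)|>\frac1{100}\min\Big\{Z,\sqrt{\frac{V_g\ln(1/\delta)}N}\Big\}\right)>\delta .
$$

*Proof.* By Lemma 6.1 and $4\sqrt{600}<100$, it suffices to find a block design of order $g$ with $\mu\ge Z/\bar d$ and $Z^2/p\ge V_g/300$. We give three designs.

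*(a) Query variation.* Let $B$ consist of all candidates, with i.i.d. continuous scores. Then $\mu=Z$ and $Z^2/p\ge Z^2$.

*(b) Groups at the top.* Let $B$ consist of $\lceil K/g\rceil$ groups of size $g$, and add $K$ documents with score zero. Each group is independently raised with probability $s$. Its documents receive i.i.d. uniform scores in $[1,2]$ if it is raised, and in $[-2,-1]$ otherwise.

As $s$ goes from $0$ to $1$, $\mu$ moves continuously from $0$ to $Z$. Choose $s$ such that $\mu=Z/\bar d$. A union bound gives $p\le\mu$. Whenever $B$ is displayed it receives exposure at least $Z_g$, so also $p\le\mu/Z_g$. Thus $Z^2/p\ge\max\{1,Z_g\}Z\bar d$.

*(c) The cutoff.* With $x$, $L$ and $T$ from Eq. 5, put

$$K'=\lceil K/g\rceil,\qquad h=\Big\lfloor\tfrac16\sqrt{K'/L}\Big\rfloor,\qquad\varepsilon=\frac{36Z}{T\bar d}.$$

If $\varepsilon\ge1$, then $TZ\bar d\le36Z^2$, and design (a) covers this term. If $h=0$, then $T\le6g\alpha_K\le6Z_g$, and design (b) covers it. We may therefore assume $\varepsilon<1$ and $h\ge1$.

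Let $\Lambda$ be a Poisson variable whose mean $\nu$ is chosen so that $P(\Lambda<K')=\varepsilon$. For $\nu\ge K'$, the Chernoff bound gives $\varepsilon\le\exp(-(\sqrt\nu-\sqrt{K'})^2)$. Since $\ln(1/\varepsilon)\le\ln x\le2L$, we have $\sqrt\nu\le\sqrt{K'}+\sqrt{2L}$ in every case. For $1\le i\le h$, it follows that

$$
\frac{P(\Lambda=K'-i-h)}{P(\Lambda=K'-i)}\ge\Big(\frac{K'-2h}{\nu}\Big)^h\ge\Big(1-\frac{2h^2}{K'}\Big)e^{-2h\sqrt{2L/K'}}\ge\frac{17}{18}e^{-\sqrt2/3}>\frac12 .
$$

Summing over $i$ gives $P(\Lambda<K'-h)\ge\frac12P(K'-h\le\Lambda<K')$. Hence $P(\Lambda<K'-h)\ge\varepsilon/3$.

Now let $B$ consist of $K$ documents with i.i.d. uniform scores in $[0,1]$. Add $n$ groups of $g$ documents, each independently placed above $B$ with probability $\nu/n$ and below it otherwise. As $n\to\infty$, the number of groups above $B$ converges in distribution to $\Lambda$.

The block is displayed exactly when this number is below $K'$. When it is below $K'-h$, the block occupies more than $gh\ge\sqrt{gK/L}/12$ ranks. For large $n$, we therefore have

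$$p\le2\varepsilon,\qquad\mu\ge\frac{\varepsilon T}{36}=\frac Z{\bar d},\qquad\frac{Z^2}p\ge\frac{TZ\bar d}{72}.$$

Let $V^*$ be the largest value of $Z^2/p$ among these designs. Then $Z^2\le V^*$, $(1+6Z_g)Z\bar d\le7V^*$ and $4TZ\bar d\le288V^*$. Thus $V_g\le296V^*$. ∎

### 6.2 Consequences for safe CLTR

Clipping $\tilde U$ to $[0,Z]$ never increases its error. Theorems 4.4 and 6.2 therefore show that, for log-convex curves and $\delta<1/16$, the minimax error over logging policies of order $g$ is

$$\Theta\Big(\min\Big\{Z,\sqrt{V_g\ln(1/\delta)/N}\Big\}\Big),$$

with absolute constants. Since $V_K\ge V_{\rm all}$, they also settle the rate for arbitrary logging policies under every nonincreasing curve.

For independent scores and log-convex curves, we can now say when the scaling proposed in [9] is correct after adding a term for query variation. We have $V_1=O(Z^2+Z\bar d)$ uniformly in $\bar d$ **if and only if $\alpha_K\sqrt K$ is bounded**. Sufficiency follows from Eq. 6. For necessity, suppose $\alpha_K\sqrt K\ge1$ and take $\bar d=Z$. Then $x=\alpha_K\sqrt K$, and $T=x/\sqrt L$ is unbounded whenever $x$ is. For $\alpha_k=k^{-\eta}$, the threshold is $\eta=1/2$.

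## 7 Conclusion

We have determined, up to absolute constants, the smallest risk that exposure divergence can guarantee in CLTR. The resulting bound accounts for correlated clicks and depends logarithmically on $1/\delta$. For independent scores and log-convex position bias, it shows that the cost of correlation is governed by the examination probability at the cutoff.

Our results assume the position-based click model with known examination probabilities and logging exposures. Optimality is in the worst case over logging policies of a given order, so particular policies may allow a smaller risk. We do not claim that the complexity term in Theorem 5.1 is optimal, and we have not evaluated the method experimentally. Estimated propensities and trust bias are natural next steps.
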